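# A Short Proof of the Oracle Property of Online Updating Variable Selection for Generalized Linear Models with Streaming Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Lin and Gai proposed an online updating penalized likelihood estimator for generalized linear models, and stated that it has the oracle property for any number of batches. We give a short proof based on one pathwise inequality, which bounds the estimation error by the maximum of a random walk plus an accumulated penalty bias. Consistency, sparsity and asymptotic normality all follow from it. Batch sizes are arbitrary, and one of the original regularity conditions is not needed. For SCAD and MCP we obtain the original conclusions under the original conditions on the tuning parameter. For general penalties the printed statement is false without a condition on the bias, and we give the condition that is necessary and sufficient.

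*Keywords:* Streaming data; Penalized likelihood; Renewable estimation; Oracle property.

## 1 Introduction

When observations come in batches and are discarded after use, an estimator must be renewed from the newest batch and a few stored summaries. Each renewal inherits the error of the previous one. The main theoretical task is to show that these errors do not pile up.

Let $n_t$ be the size of batch $t$ and $N_b=n_1+\cdots+n_b$. For unpenalized models, updating rules were developed by Schifano et al. (2016) and Luo and Song (2020). Ma, Lin and Gai (2021), abbreviated MLG below, added a penalty to the renewable objective of Luo and Song. Their Theorem 1 gives a convergence rate. Their main result, Theorem 2, asserts sparsity and oracle asymptotic normality with no restriction on $b$. The statements follow the three steps of Fan and Li (2001): a rate, a sparsity lemma and a limit law. The proofs are in a supplementary file that we have not seen.

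Later work shows why an unrestricted $b$ is delicate. The bounds of Luo et al. (2023) for the renewable LASSO have constants that grow exponentially in $b$. Gao et al. (2026) and Ham, Yu and Jacobson (2026) traced this growth to a gradient term that the renewable objective omits, and removed it by restoring that term. The latter paper also proves oracle properties for folded-concave penalties. These two papers allow growing dimension. However, they study a different estimator, and they use sub-Gaussian tails and conditions on every batch.

In this paper we keep the objective of MLG and treat all batches at once. We add up the optimality conditions, as Luo and Song did in the unpenalized case. On the inactive coordinates, we need only the fact that the penalty pushes toward the true value zero. A deterministic lemma shows that such pushes, however many and however strong, enlarge the error by at most a constant factor. No stochastic order is carried from batch to batch, there is no union bound over batches, and no separate sparsity lemma is needed. The only outside results used are classical facts about i.i.d. sums.

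The theorems of MLG cannot be proved exactly as printed, because they fail for some admissible penalties. We therefore also prove a converse, showing that our added bias condition cannot be weakened. The condition holds automatically for SCAD and MCP.

Section 2 states the results, and Section 3 applies them to particular penalties. Section 4 gives the counterexamples, and Section 5 concludes. The Supplementary Material at the end contains the proofs.

## 2 Methodologies and Main Results

### 2.1 Setup

Let $(x_i,y_i)$, $i\ge1$, be i.i.d., with $x_i\in\mathbb R^p$ and conditional density
$$
\exp\Big\{\frac{y\,x^T\beta_0-\psi(x^T\beta_0)}{a(\phi_0)}+c(y,\phi_0)\Big\}.
$$
The active set is $S=\{j:\beta_{0j}\ne0\}$, and $s=|S|$. As in the theorems of MLG, $p$ and $\beta_0$ are fixed.

The first $N$ observations are cut into batches at $0=N_0<N_1<\cdots<N_b=N$. All limits are taken as $N\to\infty$. The number $b$ and the cut points may depend on $N$ in any way, and a batch may consist of one observation. We write $\|\cdot\|$ for the Euclidean and operator norms.

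### 2.2 Renewable Objective Function

Let $D_t=\{N_{t-1}+1,\dots,N_t\}$ and $\ell_t(\beta)=\sum_{i\in D_t}\{y_ix_i^T\beta-\psi(x_i^T\beta)\}$. Put $U_t=\nabla\ell_t$ and $J_t=-\nabla^2\ell_t$. With $A_0=0$ and $A_t=\sum_{k\le t}J_k(\hat\beta_k)$, the objective of MLG is
$$
\begin{aligned}
Q_t(\beta)&=-L_t(\beta)-N_t\sum_{j=1}^p p_{\lambda_{N_t}}(|\beta_j|),\\
L_t(\beta)&=\tfrac12(\beta-\hat\beta_{t-1})^TA_{t-1}(\beta-\hat\beta_{t-1})-\ell_t(\beta).
\end{aligned}\tag{2.1}
$$
Here $(\lambda_n)$ is a deterministic sequence. Each penalty $p_\lambda$ is continuous and nondecreasing on $[0,\infty)$, and differentiable on $(0,\infty)$.

Oracle theorems of this type concern local maximizers near $\beta_0$. To make this precise, let $\Theta$ be the closed ball of radius $\delta$ about $\beta_0$. The radius is a small constant, specified in Section A.2, that depends only on the law of $(x_1,y_1)$. Let $\hat\beta_t$ be any measurably chosen local maximizer of $Q_t$ relative to $\Theta$. One exists by compactness.

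We call the sequence *interior* if, with probability tending to one, none of $\hat\beta_1,\dots,\hat\beta_b$ lies on the boundary of $\Theta$. All of them are then ordinary local maximizers on $\mathbb R^p$.

Every update applies the penalty again. Its total effect on the active coordinates is measured by the *accumulated bias*
$$
B_t=\sum_{k\le t}N_k\sum_{j\in S}p'_{\lambda_{N_k}}(|\hat\beta_{kj}|).\tag{2.2}
$$
Section 3 bounds it by deterministic quantities.

### 2.3 Theoretical Properties

Two regularity conditions are used.

**Condition 1.** The matrix $H=E\{\psi''(x_1^T\beta_0)x_1x_1^T\}$ is finite and positive definite.

**Condition 2.** For $\beta$ in an open neighborhood of $\beta_0$, $|\psi'''(x^T\beta)|\le M_0(x)$, where $E\{M_0(x_1)\|x_1\|^3\}<\infty$.

**Remark 1.** These are Conditions 1 and 2 of MLG, the first in population form and only at $\beta_0$. Their Condition 3 is not needed. The Fisher information of the true submodel is $I_1=H_{SS}/a(\phi_0)$.

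**Theorem 1 (Estimation Consistency).** *Under Conditions 1 and 2,*
$$
\|\hat\beta_b-\beta_0\|=O_P(N^{-1/2}+B_b/N).
$$
*If $n_1\to\infty$ and $\max_{t\le b}B_t/N_t\to0$ in probability, then the sequence is interior.*

The uniformity in the number of batches comes from the following lemma.

**Lemma 1.** *For every positive definite $p\times p$ matrix $H$ there is a constant $C\ge1$ with the following property. For any $b$, if $z_1,\dots,z_b,h_1,\dots,h_b\in\mathbb R^p$ satisfy $h_{tj}z_{tj}\ge0$ for all $t$ and $j$, then*
$$
\max_{t\le b}\|z_t\|\le C\max_{t\le b}\|Hz_t+h_1+\cdots+h_t\|.
$$

Bounds of this kind are known in other subjects. The lemma is a close relative of the perceptron boundedness theorem (Block and Levin, 1970; Amaldi and Hauser, 2005). It is also close to the Lipschitz estimate for Skorokhod maps of Dupuis and Ishii (1991), from which we borrow the idea of a convex Lyapunov function with flat pieces. We prove it directly.

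Sparsity requires the penalty to be steep near zero:
$$
\liminf_{N\to\infty}\ \inf_{0<\theta\le M/\sqrt N}\ p'_{\lambda_N}(\theta)/\lambda_N>0\qquad\text{for every }M>0.\tag{2.3}
$$

**Theorem 2 (Sparsity and Oracle Property).** *Assume Conditions 1 and 2, (2.3), and $\sqrt N\lambda_N\to\infty$.*

*(a) Sparsity: if $B_b=O_P(\sqrt N)$, then $\hat\beta_b$ is root-$N$ consistent and $P(\hat\beta_{b,S^c}=0)\to1$.*

*(b) Asymptotic normality: if $B_b=o_P(\sqrt N)$, then also*
$$
\sqrt N(\hat\beta_{b,S}-\beta_{0,S})\to\mathcal N(0,I_1^{-1})\quad\text{in distribution.}
$$

*(c) Converse: for an interior sequence, root-$N$ consistency implies $B_b=O_P(\sqrt N)$, and the conclusions of (a) and (b) together imply $B_b=o_P(\sqrt N)$.*

Thus every root-$N$ consistent interior sequence is sparse, as MLG assert. It has their limit law exactly when $B_b=o_P(\sqrt N)$.

**Remark 2.** MLG write (2.3) in the weaker form $\liminf_N\liminf_{\theta\downarrow0}p'_{\lambda_N}(\theta)/\lambda_N>0$. Under that form, (a) and (b) hold for a suitable choice of the last local maximizer $\hat\beta_b$. Under (2.3) they hold for every choice.

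## 3 Particular Penalties

### 3.1 SCAD and MCP

For SCAD (Fan and Li, 2001) and MCP (Zhang, 2010), no condition on the bias is needed.

**Corollary 1.** *Assume Conditions 1 and 2. Let the penalty be SCAD or MCP, with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. For any number of batches of any sizes, $\hat\beta_b$ is root-$N$ consistent, is sparse with probability tending to one, and has the limit law in Theorem 2(b). If $n_1\to\infty$, the sequence is interior.*

### 3.2 General Penalties

MLG state the rate $N^{-1/2}+a_N$, where $a_n=\max_{j\in S}p'_{\lambda_n}(|\beta_{0j}|)$. They assume that $p''_{\lambda_n}$ tends to zero at the active coefficients. We read this assumption locally uniformly, and let $\gamma_n$ be a Lipschitz constant of $p'_{\lambda_n}$ on the intervals $[|\beta_{0j}|-\delta,|\beta_{0j}|+\delta]$, $j\in S$. Put
$$
\bar a_b=N^{-1}\sum_{t\le b}N_ta_{N_t}.
$$

**Corollary 2.** *Suppose that $b$ is bounded and $\gamma_n\to0$, or that $\sum_n\gamma_n<\infty$. Then $B_b$ may be replaced by $N\bar a_b$ in the rate of Theorem 1 and throughout Theorem 2.*

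For bounded $b$, this gives the rate of MLG whenever $na_n$ is nondecreasing, since then $\bar a_b\le ba_N$. It also gives their limit law under the usual condition $\sqrt n\,a_n\to0$. For unbounded $b$, the next section shows that $\bar a_b$ cannot be replaced by $a_N$.

## 4 Examples

All three examples use the location model with $p=1$, $x_i=1$ and $y_i\sim\mathcal N(1,1)$. It satisfies all the regularity conditions of MLG. We give SCAD its usual parameter $r=3.7$.

In each example $Q_t$ is strictly concave, so it has exactly one local maximizer on $\mathbb R$. An interior sequence agrees with these maximizers with probability tending to one. Adding its stationarity equations gives
$$
\hat\beta_b=\bar y_N-B_b/N,\tag{4.1}
$$
where $\bar y_N$ is the sample mean.

### 4.1 Example 1 (The rate)

Take the LASSO with $\lambda_n=n^{-1/2}$, and $b$ batches of size $b^2$. Then $B_t=b\sum_{k\le t}\sqrt k$. Hence $B_t/N_t\le b^{-1/2}$, and the sequence is interior. Since $B_b/N\ge\frac23N^{-1/6}$, (4.1) shows that the error has order $N^{-1/6}$. Theorem 1 of MLG would give $N^{-1/2}$.

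### 4.2 Example 2 (The limit law)

Take $p_\lambda(\theta)=\mathrm{SCAD}_\lambda(\theta)+\lambda^4\theta$ with $\lambda_n=n^{-1/4}$, and $b$ batches of size $b$. For large $b$ we have $B_t=t$, so the sequence is interior. By (4.1),
$$
\sqrt N(\hat\beta_b-1)\to\mathcal N(-1,1).
$$
Every hypothesis of Theorem 2 of MLG holds, including root-$N$ consistency, and even $\sqrt N a_N\to0$. Yet the limit is not centered.

### 4.3 Example 3 (The first batch)

Take SCAD with $\lambda_n=n^{-1/4}$, and batches of size one. The event that $|y_t|\le t^{3/4}$ for all $t$ has positive probability. On this event the maximizer of $Q_t$ on $\mathbb R$ is $0$ for every $t$, by induction. So even consistency can fail if one neither lets $n_1\to\infty$ nor restricts the estimators to a neighborhood of $\beta_0$.

## 5 Conclusion

The oracle property of the online updating estimator reduces to Lemma 1 and classical limit theorems for i.i.d. sums. The division into batches matters only through the accumulated bias, which is bounded for SCAD and MCP.

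Like the theorems of MLG, our results concern the objective (2.1) with deterministic tuning. They do not cover the diagonal coordinate descent approximation or the BIC choice of $\lambda$. Our constant in Lemma 1 is exponential in $p$, so growing dimension would need a further argument.

## Supplementary Material

### A.1 Proof of Lemma 1

Write $\|u\|_H^2=u^THu$ and $v_t=-H^{-1}(h_1+\cdots+h_t)$, with $v_0=0$. By scaling and equivalence of norms, it suffices to bound $\|v_t\|_H$ when $\|z_t-v_t\|_H\le1$ for all $t$.

Let $\kappa^2$ be the condition number of $H$, let $R=4\kappa$, and let $\nu(u)$ count the zero coordinates of $u$. Define
$$
\Phi(v)=\max_{u\in\mathbb R^p}\{2u^THv-\|u\|_H^2+R^{2\nu(u)}\}
=\|v\|_H^2+\max_{u\in\mathbb R^p}\{R^{2\nu(u)}-\|u-v\|_H^2\}.
$$
The maximum is attained because $\nu$ is bounded and upper semicontinuous. Let $u$ attain it at $v=v_t$, and put $\rho=R^{\nu(u)}$. Comparison with the candidate $v_t$ gives $\|u-v_t\|_H\le\rho$, so $\|u-z_t\|_H\le2\rho$.

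Suppose that $u_jh_{tj}<0$ for some $j$. Then $u_j\ne0$ and $u_jz_{tj}\le0$, so $|u_j|\le\|u-z_t\|$. Setting $u_j$ to zero therefore gives a vector $u'$ with $\|u'-u\|_H\le2\kappa\rho$. Hence
$$
R^{2\nu(u')}-\|u'-v_t\|_H^2\ge(4\kappa\rho)^2-(3\kappa\rho)^2>\rho^2,
$$
which contradicts the choice of $u$.

Thus $u^Th_t\ge0$. Using $u$ as a candidate at $v_{t-1}$ gives $\Phi(v_{t-1})\ge\Phi(v_t)+2u^Th_t\ge\Phi(v_t)$. Consequently $\|v_t\|_H^2\le\Phi(v_t)\le\Phi(0)=R^{2p}$. ∎

### A.2 Proof of Theorem 1

Let $m_i=M_0(x_i)\|x_i\|^3$ and $\mu=1+Em_1$, and take $C$ from Lemma 1. Choose $\delta$ so that $\Theta$ lies in the neighborhood of Condition 2 and
$$
0<\delta<\min_{j\in S}|\beta_{0j}|,\qquad \delta\le\frac1{12C\mu\sqrt p}.
$$
On $\Theta$, the map $\beta\mapsto\psi''(x_i^T\beta)x_ix_i^T$ is $m_i$-Lipschitz.

*Step 1: the i.i.d. sums.* Put
$$
W_n=\sum_{i\le n}\{y_i-\psi'(x_i^T\beta_0)\}x_i,\qquad H_n=\sum_{i\le n}\psi''(x_i^T\beta_0)x_ix_i^T.
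$$
The increments of $W_n$ have mean zero and covariance $a(\phi_0)H$. By the strong law and the law of the iterated logarithm, there is an almost surely finite $K\ge0$ such that, for all $n$,
$$
\sum_{i\le n}m_i\le\mu n+K,\qquad\|H_n-nH\|\le\delta n+K,\qquad\|W_n\|\le Kn^{2/3}.
$$
This $K$ does not depend on $N$ or on the batches. Summation by parts gives, for every nonincreasing $f\ge0$,
$$
\sum_{i\le n}m_if(i)\le\mu\int_0^nf(x)\,dx+Kf(1).\tag{A.1}
$$

*Step 2: the optimality conditions.* Let $e_t=\hat\beta_t-\beta_0$. Define $\pi_t\in\mathbb R^p$ by $\pi_{tj}=N_tp'_{\lambda_{N_t}}(|\hat\beta_{tj}|)\operatorname{sign}(\beta_{0j})$ for $j\in S$, and $\pi_{tj}=0$ otherwise. Set $h_t=-\nabla L_t(\hat\beta_t)-\pi_t$.

Moving one coordinate of $\hat\beta_t$ toward its true value keeps the point in $\Theta$. So $e_{tj}\,\partial_jQ_t(\hat\beta_t)\ge0$ whenever $e_{tj}\ne0$. Since $p'_\lambda\ge0$, this gives
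$$
h_{tj}e_{tj}\ge0\ \text{ for all }j,\qquad |h_{tj}|\ge N_tp'_{\lambda_{N_t}}(|e_{tj}|)\ \text{ if }j\notin S\text{ and }e_{tj}\ne0.\tag{A.2}
$$
Also, $h_{t,S}=0$ unless $\hat\beta_t$ is on the boundary of $\Theta$.

*Step 3: summation.* The definition of $h_t$ can be rewritten as
$$
A_te_t-A_{t-1}e_{t-1}+h_t+\pi_t=U_t(\hat\beta_t)+J_t(\hat\beta_t)e_t.
$$
Write $\varepsilon_i=\|e_t\|$ for $i\in D_t$. By Taylor's formula, the right side differs from $U_t(\beta_0)$ by at most $\frac12\sum_{i\in D_t}m_i\varepsilon_i^2$ in norm. Put $G_t=\sum_{k\le t}h_k$ and $\Pi_t=\sum_{k\le t}\pi_k$, so that $\|\Pi_t\|\le B_t$. Summing over batches yields
$$
N_tHe_t+G_t=W_{N_t}-\Pi_t+\Delta_t,\tag{A.3}
$$
where
$$
\|\Delta_t\|\le\Big(\|H_{N_t}-N_tH\|+\sum_{i\le N_t}m_i\varepsilon_i\Big)\|e_t\|+\frac12\sum_{i\le N_t}m_i\varepsilon_i^2.\tag{A.4}
$$

*Step 4: the pathwise inequality.* Let $Z_t=\max_{k\le t}N_k\|e_k\|$. Then $\varepsilon_i\le\min(\delta,Z_t/i)$ for $i\le N_t$. The parenthesis in (A.4) is at most $2\mu\delta N_t+2K$. Since $\int_0^\infty\min(\delta,Z/x)^2dx=2\delta Z$, (A.1) bounds the last sum in (A.4) by $2\mu\delta Z_t+K$. Hence
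$$
\|\Delta_t\|\le3\mu\delta Z_t+3K.\tag{A.5}
$$
By (A.2), Lemma 1 applies to the first $t$ batches with $z_k=N_ke_k$. With (A.3) and (A.5), it gives
$$
Z_t\le C\Big(\max_{n\le N_t}\|W_n\|+B_t+3\mu\delta Z_t+3K\Big).
$$
Because $3C\mu\delta\le\frac12$, we conclude that
$$
\boxed{\,Z_t\le2C\Big(\max_{n\le N_t}\|W_n\|+B_t+3K\Big)\quad\text{for all }t\le b.\,}\tag{A.6}
$$
Kolmogorov's maximal inequality gives $\max_{n\le N}\|W_n\|=O_P(\sqrt N)$, which proves the rate. From (A.6) and $\|W_n\|\le Kn^{2/3}$ we also get
$$
\|e_t\|\le8CKN_t^{-1/3}+2CB_t/N_t.\tag{A.7}
$$
Under the hypotheses of the second assertion, this gives $\max_{t\le b}\|e_t\|\to0$ in probability. So the sequence is interior. ∎

### A.3 Proof of Theorem 2

*(a)* Let $B_b=O_P(\sqrt N)$. Then $Z_b=O_P(\sqrt N)$ by (A.6). By (A.3) and (A.5), $\max_t\|G_t\|=O_P(\sqrt N)$, and so $h_b=G_b-G_{b-1}=O_P(\sqrt N)$.

As in Fan and Li (2001), we compare this gradient with the slope of the penalty. Fix $M$, and suppose that $\|e_b\|\le M/\sqrt N$ and $e_{b,S^c}\ne0$. For large $N$, (A.2) and (2.3) give $\|h_b\|\ge c_MN\lambda_N$ with a constant $c_M>0$. This has probability tending to zero, since $\sqrt N\lambda_N\to\infty$. Letting $M\to\infty$ proves (a).

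*(b)* We first sharpen the bound on $\Delta_b$, assuming only $B_b=O_P(\sqrt N)$. By (A.7),
$$
\varepsilon_i^2\le2(8CK)^2i^{-2/3}+2\min(\delta,2CB_b/i)^2.
$$
So (A.1) gives $\sum_{i\le N}m_i\varepsilon_i^2\le8C\mu\delta B_b+O_P(N^{1/3})$. By the Cauchy–Schwarz inequality and the law of large numbers, the parenthesis in (A.4) is then $o_P(N)$ at $t=b$. Therefore
$$
\|\Delta_b\|\le\frac{B_b}{3\sqrt p}+o_P(\sqrt N).\tag{A.8}
$$

Now let $B_b=o_P(\sqrt N)$. If no $\hat\beta_t$ is on the boundary, then $G_{b,S}=0$. Otherwise $G_{b,S}=G_{\tau,S}$, where $\tau$ is the last batch with $\|e_\tau\|=\delta$. In that case (A.7) gives
$$
N_\tau\le\max\{(16CK/\delta)^3,\ 4CB_b/\delta\}=o_P(\sqrt N).
$$
Since $Z_\tau\le N_\tau$ and $\|W_{N_\tau}\|\le KN_\tau$, (A.3) and (A.5) give $G_\tau=o_P(\sqrt N)$.

By (a), the rows of (A.3) indexed by $S$ now read
$$
NH_{SS}\,e_{b,S}=W_{N,S}+o_P(\sqrt N).
$$
The central limit theorem gives $\sqrt N e_{b,S}\to\mathcal N(0,a(\phi_0)H_{SS}^{-1})=\mathcal N(0,I_1^{-1})$.

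*(c)* Let $\sigma=\operatorname{sign}(\beta_0)\in\{-1,0,1\}^p$, so that $\sigma^T\Pi_b=B_b$. For an interior sequence, $\sigma^TG_b=0$ with probability tending to one, and then (A.3) gives
$$
B_b-\sigma^T\Delta_b=\sigma^TW_N-N\sigma^THe_b.\tag{A.9}
$$
By (A.5) and (A.6), $|\sigma^T\Delta_b|\le B_b/2+O_P(\sqrt N)$. So root-$N$ consistency implies $B_b=O_P(\sqrt N)$.

Suppose the conclusions of (a) and (b) hold. Then (A.8) applies. With $\xi_N=\sigma^TW_N/\sqrt N$ and $\eta_N=\sqrt N\sigma^THe_b$, (A.9) gives
$$
\xi_N-\eta_N\ge\tfrac23B_b/\sqrt N-o_P(1).
$$
Both $\xi_N$ and $\eta_N$ converge in law to centered normal variables. Every subsequential joint limit $(\xi,\eta)$ thus has $\xi\ge\eta$ and $E\xi=E\eta$, so $\xi=\eta$ almost surely. Hence $\xi_N-\eta_N\to0$ in probability, and $B_b=o_P(\sqrt N)$. ∎

### A.4 Proofs of Remark 2 and the Corollaries

*Remark 2.* Let $\hat\beta_b$ maximize $Q_b$ on $\Theta\cap\{\beta_{S^c}=0\}$. Step 2 remains valid because $e_{b,S^c}=0$. So the rate, the bound $h_b=O_P(\sqrt N)$ and the proof of (b) are unchanged.

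It remains to check that $\hat\beta_b$ is a local maximizer on $\Theta$. With probability tending to one,
$$
|\partial_jL_b(\hat\beta_b)|=|h_{bj}|<N\liminf_{\theta\downarrow0}p'_{\lambda_N}(\theta)\qquad\text{for all }j\notin S.
$$
Continuity of $\nabla L_b$ and the mean value theorem then give $Q_b(\beta)\le Q_b(\beta_S,0)\le Q_b(\hat\beta_b)$ for all $\beta\in\Theta$ near $\hat\beta_b$. ∎

*Corollary 1.* Both penalties satisfy $0\le p'_\lambda\le\lambda$, and $p'_\lambda(\theta)=0$ for $\theta\ge r\lambda$, where $r$ is the fixed shape parameter. On $\Theta$, every active coordinate has modulus at least $\theta_0=\min_{j\in S}|\beta_{0j}|-\delta>0$. Hence
$$
B_b\le s\sum_{n:\,r\lambda_n>\theta_0}n\lambda_n,
$$
which is a finite constant because $\lambda_n\to0$. Also $p'_\lambda(\theta)\ge\lambda/2$ for $0<\theta\le\min(1,r/2)\lambda$, so $\sqrt N\lambda_N\to\infty$ implies (2.3). Theorems 1 and 2 now apply. ∎

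*Corollary 2.* Let $B^0$ be the sum (2.2) at $t=b$, with $\beta_0$ in place of every $\hat\beta_k$. Then $N\bar a_b\le B^0\le sN\bar a_b$, and for every integer $q$,
$$
|B_b-B^0|\le s\sum_{t\le b}\gamma_{N_t}N_t\|e_t\|\le s\delta\sum_{n\le q}n\gamma_n+sZ_b\sum_{t:\,N_t>q}\gamma_{N_t}.
$$
Under either hypothesis the last sum tends to zero as $q\to\infty$, uniformly in $N$. By (A.6), $|B_b-B^0|\le B_b/2+o_P(\sqrt N)$. Therefore
$$
\tfrac23N\bar a_b-o_P(\sqrt N)\le B_b\le2sN\bar a_b+o_P(\sqrt N),
$$
which proves the corollary. ∎

## References

Amaldi, E. and Hauser, R. (2005). Boundedness theorems for the relaxation method. *Mathematics of Operations Research* 30, 939–955.

Block, H. D. and Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society* 26, 229–235.

Dupuis, P. and Ishii, H. (1991). On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports* 35, 31–62.

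Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96, 1348–1360.

Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable Lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.

Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

Luo, L., Han, R., Lin, Y. and Huang, J. (2023). Online inference in high-dimensional generalized linear models with streaming data. *Electronic Journal of Statistics* 17, 3443–3471.

Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. *Journal of the Royal Statistical Society, Series B* 82, 69–97.

Ma, X., Lin, L. and Gai, Y. (2021). A general framework of online updating variable selection for generalized linear models with streaming datasets. arXiv:2101.08639.

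Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. *Technometrics* 58, 393–403.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics* 38, 894–942.
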